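\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Sc}{\mathcal S}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ab}{\mathrm{abs}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\wh}{\widehat}

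\title{Agnostic Hamiltonian Learning and Degree Testing\\ via Parallel Pauli Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that the best bounded-degree approximation of an arbitrary $n$-qubit
Hamiltonian can be learned in evolution time sublinear in its number of terms.
Let $H$ be traceless with $\|H\|_\infty\le1$, and assume forward time evolution
interleaved with fast control. For fixed $\Delta$ and $\gamma>0$, we find a
Hamiltonian with at most $\Delta$ Pauli terms on each qubit whose normalized
Frobenius distance from $H$ is at most $(1+\gamma)\,\mathrm{opt}+\varepsilon$, in
total evolution time $\widetilde O(\sqrt n/\varepsilon)$. The terms may have any
weight, and the rest of $H$ is unrestricted. A variant with degree $2\Delta$ and
error $2\,\mathrm{opt}+\varepsilon$ runs in polynomial time. For small
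$\varepsilon$ the evolution time is optimal up to logarithms, even with time
reversal.

We use this to determine the cost of tolerantly testing degree-boundedness, for
which Kale and Kallaugher gave an $\widetilde O(n/\varepsilon^2)$ algorithm. For
fixed degree, fixed ratio $\varepsilon_1/\varepsilon_2\in(0,1)$, and sufficiently
small $\varepsilon=\varepsilon_2\ge2^{-n/2}$, the forward evolution time is
$\widetilde\Theta(\sqrt n/\varepsilon+1/\varepsilon^2)$. At suitable constant
thresholds, a tester based on ordinary Pauli sampling needs $\Omega(n/\log n)$
samples. We also show that tolerance is costly: for constant locality $k\ge2$ and
constant degree, being $k$-local and degree-bounded has a non-tolerant tester
whose evolution time is independent of $n$, while the $\Omega(\sqrt n)$ tolerant
lower bound still applies.
\end{abstract}

\section{Introduction}
An $n$-qubit Hamiltonian has \emph{degree} at most $\Delta$ if each qubit is acted
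on by at most $\Delta$ of its Pauli terms. Short-range lattice models have
constant degree, and this is what makes them fast to learn. Given the time
evolution operator $e^{-iHt}$ of a Hamiltonian with constant degree and constant
locality, all its coefficients can be found to accuracy $\eps$ in total evolution
time $O(\log(n)/\eps)$, whether the terms are known~\cite{HTFS23} or
not~\cite{BLMT24}.

These guarantees need a promise about the whole of $H$. A real device will obey
its model only approximately, and so we would like to answer two questions
without such a promise. Which low-degree Hamiltonian is closest to $H$? And is it
close? The first is \emph{agnostic learning}. The second is \emph{tolerant
property testing}, in which we must distinguish distance at most $\eps_1$ from
distance at least $\eps_2$. Following the literature on Hamiltonian
testing~\cite{BCO26,ADE25,KL25}, we measure distance in the normalized Frobenius
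norm $\norm{\cdot}_2$, normalize $H$ to be traceless with $\norm H_\infty\le1$,
and charge an algorithm for the total time it spends evolving under $H$.

Kale and Kallaugher~\cite{KK26} recently gave tolerant testers for locality,
sparsity, degree-boundedness, juntas and Pauli dimensionality. Four of these have
evolution time independent of $n$. The exception is degree-boundedness, which
costs $\Ot(n\Delta/(\eps_2-\eps_1)^2)$. Their lower bound does not grow with $n$
at fixed accuracy, so everything from constant to linear time was possible. We
show that the answer is $\sqrt n$.

\subsection{Parallel Pauli Sampling}
The testers of~\cite{KK26} rest on \emph{Pauli sampling}: writing
$H=\sum_PH_PP$, they draw a Pauli $P$ with probability close to
$H_P^2/\norm H_2^2$. A sample names one term, and a Hamiltonian of degree $\Delta$
can have $n\Delta$ terms. We will see that this really is a barrier, and that no
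better use of the samples can remove the factor $n$.

A Bell measurement has $2n$ bits of output, however, and so it has room for many
terms. If we evolve for much longer than $1/\norm H_2$, the outcome is typically a
product of many Paulis, and the linear approximation $e^{-iHt}\approx I-iHt$ is
useless. We show that, after a suitable random reshaping of $H$, the outcomes can
still be decoded into individual terms, all at the same time. The analysis uses
only sums of squared Pauli coefficients, which is why it tolerates an arbitrary
background.

\subsection{Our Results}
Write $\Dc_\Delta$ for the traceless Hamiltonians of degree at most $\Delta$, and
$\Lc_{k,\Delta}$ for the $k$-local ones among them. Our main result is an agnostic
learner for any subclass of $\Dc_\Delta$.

\begin{theorem}[Informal version of Corollary~\ref{cor:learn}]\label{thm:inflearn}
For any nonempty closed $\Pc\subseteq\Dc_\Delta$ and $\gamma,\eps\in(0,1]$, we can
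find $K\in\Pc$ with
\[
 \norm{H-K}_2\le(1+\gamma)\dist(H,\Pc)+\eps
\]
in forward evolution time $\Ot\big(\Delta^{3/2}\sqrt n/(\gamma^2\eps)\big)$. With
evolution time $\Ot(\Delta^{3/2}\sqrt n/\eps)$ and polynomial computation, we can
find $K\in\Dc_{2\Delta}$ with $\norm{H-K}_2\le2\dist(H,\Dc_\Delta)+\eps$.
\end{theorem}

There is no dependence on locality. By rescaling, the theorem also holds for
$\norm H_\infty\le\Lambda$, with $\Lambda$ entering the evolution time only through
logarithms. For example, let $H=H_0+V$, where $H_0$ is an unknown lattice
Hamiltonian with couplings of order one and $V$ is any traceless perturbation of
polynomially bounded operator norm. Then we recover $H_0$ with root-mean-square
error $O(\norm V_2/\sqrt n)+\eps$ per site, in evolution time
$\operatorname{polylog}(n/\eps)/\eps$.

When $V=0$ and the locality is constant, this matches up to logarithms the
Frobenius-norm guarantee implied by~\cite{HTFS23,BLMT24}. The algorithms
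of~\cite{BLMT24,LTW26} allow long-range terms, but they assume that all of $H$ is
local and has bounded total interaction strength at each qubit. The algorithms
of~\cite{Zha25,ST25,ACE25} allow terms of any weight, but they assume that $H$ is
sparse, and their bounds are at least linear in the number of terms. We are not
aware of an earlier agnostic learner for this class with evolution time $o(n)$.

Combining the learner with the block encoding of~\cite{KK26} gives a tester for
every property of low-degree Hamiltonians. Examples are degree-boundedness itself
and being nearest-neighbor on a grid under some unknown placement of the qubits.

\begin{theorem}[Informal version of Theorem~\ref{thm:test}]
Every nonempty $\Pc\subseteq\Dc_\Delta$ has an $(\eps_1,\eps_2)$-tolerant tester
with forward evolution time
\[
 \Ot\left(\frac{\Delta^{3/2}\sqrt n\,\eps_2^2}{(\eps_2-\eps_1)^3}
 +\frac1{(\eps_2-\eps_1)^2}\right).
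\]
\end{theorem}

The factor $\sqrt n$ is necessary, and ordinary Pauli sampling cannot achieve it.

\begin{theorem}[Informal version of Theorems~\ref{thm:lbtest},
\ref{thm:lblearn} and~\ref{thm:lbsample}]
Let $n\ge16\Delta$ be sufficiently large, and let $C_0\eps_2^3\le\eps_1<\eps_2$
for an absolute constant $C_0$. Even with controlled and reversed evolution,
tolerantly testing $\Dc_\Delta$, or $\Lc_{k,\Delta}$ for $k\ge2$, takes time
$\Omega(\sqrt{n\Delta}\,\eps_1/\eps_2^2)-1$, and agnostic learning to small error
$\eps$ takes time $\Omega(\sqrt{n\Delta}/\eps)$. At constant thresholds, a tester
that sees only Pauli samples and an estimate of $\norm H_2$ needs
$\Omega(n\Delta/\log n)$ samples.
\end{theorem}

The $\Omega(1/\eps^2)$ lower bound of~\cite{KK26}, which builds
on~\cite{ELZ26} (see also~\cite{ACC26}), accounts for the remaining term.

\begin{corollary}\label{cor:tight}
Fix $\Delta\ge1$ and $\kappa\in(0,1)$. There is an $\eps_0>0$ such that, for
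$n\ge16\Delta$ and $2^{-n/2}\le\eps\le\eps_0$, the forward evolution time of
$(\kappa\eps,\eps)$-tolerant testing of $\Dc_\Delta$ is
$\widetilde\Theta(\sqrt n/\eps+1/\eps^2)$.
\end{corollary}

Each tolerant tester in~\cite{KK26} is at least as fast as the non-tolerant
testers known before it. This raises the question of whether tolerance is ever
expensive for a natural property of Hamiltonians. It is.

\begin{theorem}[Informal version of Theorem~\ref{thm:nontol}]
For constant $k$ and $\Delta$, the property $\Lc_{k,\Delta}$ has a non-tolerant
tester with evolution time $\Ot(1/\eps^4)$, independent of $n$. The same holds for
$\Dc_1$.
\end{theorem}

So for $k\ge2$ and suitable constant thresholds, these properties take constant
time without tolerance and $\widetilde\Theta(\sqrt n)$ time with it. For Boolean
strings, a separation of this kind was obtained by Fischer and
Fortnow~\cite{FF06} using probabilistically checkable proofs. Ours relies on the
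usual convention, followed in~\cite{KK26}, that the norm bound is a promise about
$H$ and is not imposed on the Hamiltonians to which $H$ is compared.

We note three limitations. Our upper and lower bounds do not match in $\Delta$, or
when $\eps_1/\eps_2$ tends to $0$ or $1$, and the tester of~\cite{KK26} remains
faster when $\Delta\gg n$ or the gap is extremely small. Our algorithms use
polynomially many short queries, and so they need fast control. Finally, we make
no claim of computational efficiency for the tester or for the first learner in
Theorem~\ref{thm:inflearn}.

\subsection{Organization}
Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim} fixes
notation. Section~\ref{sec:parallel} develops parallel Pauli sampling,
Section~\ref{sec:apps} derives the learners and testers, and
Section~\ref{sec:lower} proves the lower bounds.

\section{Technical Overview}\label{sec:overview}

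\subsection{Parallel Pauli Sampling}
Suppose that $H$ contains $n/k$ disjoint terms of weight $k$, each with coefficient
about $\theta=\sqrt{k/n}$, together with an arbitrary remainder of constant
Frobenius norm. We would like to evolve for time $t\approx1/(\theta\sqrt k)$. Each
term should then appear as a factor of the Bell sample with probability about
$1/k$. So $\Ot(k)$ samples should show us every term, at total cost
$\Ot(kt)=\Ot(\sqrt n)$ whatever the value of $k$.

The remainder could scramble the system long before time $t$. We deal with it by
two Pauli twirls, both available with forward evolution. A depolarizing twirl
multiplies the coefficient of each $Q$ by $e^{-|Q|/k}$. This costs our terms a
constant factor and leaves total squared weight $O(k/n)$ on an average qubit. A
twirl over a random subgroup then keeps only a small random fraction of the terms.
The second twirl is the isolation technique of Abbas et al.~\cite{ACE25}, after
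Valiant and Vazirani~\cite{VV86}. They use it to leave a single term in the whole
Hamiltonian. We need only that a term $P$ dominates most of its own qubits, and so
many terms can be isolated at once.

Call such a qubit $j$ an \emph{anchor} of $P$. Our key lemma says that conditioning
a Bell sample on being nontrivial at $j$ approximately multiplies it by $P$,
however complicated the evolution is elsewhere. Comparing conditional and
unconditional marginals therefore spells out $P$, and the frequency of the
conditioning event gives $|H_P|$.

We cannot expect to find the small terms on a qubit that carries a lot of weight.
A low-degree Hamiltonian cannot use many of those terms, though. We make this
precise with a \emph{matching norm}, defined by fractional matchings in the
hypergraph of Pauli terms. The outcome is an estimate of $H$ that is accurate on
all low-degree supports simultaneously.

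\subsection{Application to Learning and Testing}
To obtain $1/\eps$ scaling we repeatedly subtract our current estimate and rescale,
as in~\cite{DOS24,BLMT24}. In the agnostic setting this makes progress only until
the residual is comparable to the unknown optimum. A linear program produces the
low-degree Hamiltonian to subtract, and a consistency check tells us when to stop.
To test, we learn and then estimate the distance to the learned Hamiltonian. That
Hamiltonian can have large operator norm, so we need a small extension of the
certification algorithm of~\cite{KK26}.

\subsection{Lower Bounds}
We take $L=\sum_ea_eZ_e$ on the edges of a bipartite graph, and set $H=\sin L$. Then
$H$ is bounded and close to $L$, although $L$ has large operator norm. The
acceptance probability of a time-$T$ algorithm is nearly a trigonometric polynomial
of degree $O(T)$ in each $a_e$. We construct two distributions for $a_e$ with the
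same low Fourier coefficients, one usually zero and the other often nonzero. This
combines the polynomial method~\cite{BBC01} with moment matching of the kind used
for support size estimation~\cite{WY19}.

\section{Preliminaries}\label{sec:prelim}
Throughout, the unknown $H$ is traceless and $\norm H_\infty\le1$. An algorithm may
apply $e^{-iHt}$ for $t\ge0$ at cost $t$, interleaved with arbitrary known
operations on the system and ancillas. We count its worst-case total cost. The
notation $\Ot$ hides factors polylogarithmic in $n$, $\Delta$ and the inverses of
the accuracy and failure parameters.

\subsection{Distance measures}
Let $\Pbb_n=\{I,X,Y,Z\}^{\otimes n}$. We write $j\in P$ if $P$ is nontrivial on
qubit $j$, and $|P|$ for the number of such qubits. Let
$\langle A,B\rangle=2^{-n}\Tr(A^\dagger B)$ and $A_P=\langle P,A\rangle$, so that
$\norm A_2^2=\sum_P|A_P|^2$. We write $A^\ab=\sum_P|A_P|P$ and
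$\dist(H,\Pc)=\inf_{K\in\Pc}\norm{H-K}_2$. A set of Paulis has degree at most
$\Delta$ if each qubit belongs to at most $\Delta$ of them. An
\emph{$(\eps_1,\eps_2,\delta)$-tester} for $\Pc$ accepts if
$\dist(H,\Pc)\le\eps_1$ and rejects if $\dist(H,\Pc)\ge\eps_2$, in each case with
probability at least $1-\delta$.

\begin{definition}
A \emph{fractional matching} is a vector $x\ge0$, indexed by the non-identity
Paulis, with $\sum_{P\ni j}x_P\le1$ for every qubit $j$. The \emph{matching norm} of
a traceless Hamiltonian $A$ is
\[
 \norm A_\star=\max_x\Big(\sum_Px_PA_P^2\Big)^{1/2},
\]
where the maximum is over fractional matchings.
\end{definition}

\begin{fact}\label{fact:norm}
The matching norm is a norm, is nondecreasing in each $|A_P|$, and satisfies
$\norm A_\star\le\norm A_2$. Moreover:
\begin{enumerate}[(i)]
\item If $x\ge0$ and $\sum_{P\ni j}x_P\le d$ for all $j$, then
$\sum_Px_PA_P^2\le d\norm A_\star^2$. In particular, this applies to the indicator
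of a set of non-identity Paulis of degree at most $d$.
\item If $y_1,\dots,y_n\ge0$ and $A_P^2\le\sum_{j\in P}y_j$ for all $P$, then
$\norm A_\star^2\le\sum_jy_j$.
\end{enumerate}
\end{fact}
\begin{proof}
It is a maximum of weighted Euclidean seminorms with weights at most one, and every
coordinate receives weight one in some matching. For (i), $x/d$ is a fractional
matching. For (ii), $\sum_Px_P\sum_{j\in P}y_j=\sum_jy_j\sum_{P\ni j}x_P\le\sum_jy_j$.
\end{proof}

For Hamiltonians $G,G'$ we have Duhamel's formula
\begin{equation}\label{eq:duhamel}
 e^{-iGt}-e^{-iG't}=-i\int_0^te^{-iG(t-u)}(G-G')e^{-iG'u}\,du .
\end{equation}
Since $\norm{\cdot}_2$ is unitarily invariant, it gives
$\norm{e^{-iGt}-e^{-iG't}}_2\le t\norm{G-G'}_2$.

\subsection{Choi states and reshaping}
Let $\ket\Phi$ be $n$ Bell pairs. Measuring $(I\otimes U)\ket\Phi$ in the Bell basis
returns $R\in\Pbb_n$ with probability $|U_R|^2$. We call $R$ a \emph{Bell sample}
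from $U$. The same measurement on the \emph{pseudo-Choi state}
$(I\otimes H)\ket\Phi/\norm H_2$ gives a Pauli sample from $H$.

\begin{fact}[Reshaping~\cite{Cam19,HTFS23}]\label{fact:reshape}
Let $K$ be known, with $\sum_P|K_P|\le\Lambda$, and let $\nu$ be a distribution on
$\Pbb_n$. For $G=\Ex_{Q\sim\nu}[Q(H-K)Q]$, we can apply $e^{-iGt}$ to diamond-norm
error $\xi$ with evolution time $t$ and $O(1+(1+\Lambda)^2t^2/\xi)$ queries.
\end{fact}
\begin{proof}
Take $r$ steps. In each, draw a fresh $Q$ and apply
$Qe^{-iHt/r}\big(\prod_Pe^{iK_PPt/r}\big)Q$. The resulting channel agrees with that
of $e^{-iGt/r}$ to first order, so each step has error $O((1+\Lambda)^2t^2/r^2)$.
\end{proof}

The evolution time does not depend on $\xi$. We always take $\xi$ to be a small
enough inverse polynomial to be absorbed in the failure probability, and we treat
these evolutions as exact.

\subsection{Probability}
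We use the Chernoff and Hoeffding bounds. If $\wh q$ is the mean of $N$ independent
Bernoulli variables with parameter $q$, then
\begin{equation}\label{eq:sqrt}
 \Pr\big[\,|\sqrt{\wh q}-\sqrt q|>v\,\big]\le2e^{-Nv^2}.
\end{equation}
This follows from the relative entropy form of the Chernoff bound, because
$\mathrm{KL}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$.

\section{Parallel Pauli Sampling}\label{sec:parallel}
In this section $A=(H-K)/\sigma$, where $K$ is a known traceless Hamiltonian and
$\sigma>0$. We count evolution time under $A$, one unit of which costs $1/\sigma$
under $H$. We prove the following theorem, which assumes no bound on
$\norm A_\infty$.

\begin{theorem}\label{thm:sketch}
Let $\eta,\delta\in(0,1/2)$. There is an algorithm with evolution time
$\Ot(\sqrt n/\eta^3)$ that outputs a traceless $\wh A$ with $\Ot(n/\eta^2)$ terms
and $\norm{\wh A}_2\le1$. If $\norm A_2\le1$, then with probability at least
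$1-\delta$,
\[
 \norm{A-\wh A}_\star\le\eta .
\]
Its classical processing takes polynomial time.
\end{theorem}

We first show how a term can be read off from the Bell samples of a long
evolution. We then show that reshaping makes this possible for many terms at once,
and finally we recover their coefficients.

\begin{lemma}[Anchor lemma]\label{lem:anchor}
Let $G$ be a Hamiltonian, $P\ne I$ a Pauli and $g=G_P$. For $l\in P$ define
\[
 w_l=\sum_{Q\ni l,\ Q\ne P}G_Q^2,\qquad W=\sum_{l\in P}w_l,\qquad
 \omega=\sqrt{g^2+W}.
\]
Let $R$ be a Bell sample from $e^{-iGt}$ with $t>0$. Let $j\in P$ and
$q_j=\Pr[R_j\ne I]$.
\begin{enumerate}[(a)]
\item We have $\big|\sqrt{q_j}-t|g|\big|\le t\sqrt{w_j}+|g|t^2\omega$.
\item Suppose that $g\ne0$ and $\xi:=\sqrt{w_j}/|g|+2t\omega<1$. For every qubit $l$
and every $\pi\in\{X,Y,Z\}$, the difference
\[
 \Pr[R_l=\pi\mid R_j\ne I]-\Pr[R_l=\pi]
\]
is at least $1-\xi$ if $P_l=\pi$, and at most $\xi$ otherwise.
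\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_0$ consist of the terms of $G$ that share no qubit with $P$, and let $G_1$
consist of the terms that are trivial on $j$. Write $U,U_0,U_1$ for the evolutions
under $G,G_0,G_1$. Both $\norm{G-G_0}_2$ and $\norm{G_1-G_0}_2$ are at most
$\omega$, and $U_0$ commutes with $P$. Hence for $0\le u\le t$,
\[
 \norm{U(t-u)PU_1(u)-PU_0(t)}_2\le(t-u)\omega+u\omega=t\omega .
\]
Also $G-G_1=gP+E$ with $\norm E_2=\sqrt{w_j}$. Applying \eqref{eq:duhamel} to $G$
and $G_1$ gives
\[
 \norm{U(t)-U_1(t)+igt\,PU_0(t)}_2\le t\sqrt{w_j}+|g|t^2\omega .
\]
Let $\Pi_j$ be the orthogonal projection of operators onto the span of the Paulis
that are nontrivial on $j$. It annihilates $U_1(t)$ and fixes $PU_0(t)$. Therefore
\begin{equation}\label{eq:anchor}
 \norm{\Pi_jU(t)+igt\,PU_0(t)}_2\le t\sqrt{w_j}+|g|t^2\omega .
\end{equation}
Since $q_j=\norm{\Pi_jU(t)}_2^2$ and $\norm{PU_0(t)}_2=1$, this proves (a).

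For nonzero vectors $\psi$ and $\phi$, the trace distance between the normalized
states is the sine of the angle between them, which is at most
$\norm{\psi-\phi}/\norm\phi$. Let $R^0$ be a Bell sample from $U_0(t)$, and note that
$R^0$ is trivial on the qubits of $P$. By \eqref{eq:anchor}, the law of $R$ given
$R_j\ne I$ is within $\sqrt{w_j}/|g|+t\omega$ of the law of $PR^0$ in total
variation. Since $\norm{U(t)-U_0(t)}_2\le t\omega$, the law of $R$ is within
$t\omega$ of the law of $R^0$. Finally, $\Pr[(PR^0)_l=\pi]-\Pr[R^0_l=\pi]$ equals one
if $P_l=\pi$ and zero otherwise. This proves (b).
\end{proof}

Now assume $\norm A_2\le1$, and fix $\eta\in(0,1/2)$ and $c=10^{-4}$. For the
analysis only, we divide the weight of each term equally among its qubits and use
this to set a threshold for each $P\ne I$:
\[
 y_j=\frac1n+\sum_{Q\ni j}\frac{A_Q^2}{|Q|},\qquad
 \tau_P=\eta\Big(\sum_{j\in P}y_j\Big)^{1/2}.
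\]
We have $\sum_jy_j\le2$, and so $\eta\sqrt{|P|/n}\le\tau_P<1$.

A \emph{scale} is a pair $(k,\theta)$ of integer powers of two with $1\le k<2n$ and
$\eta\sqrt{k/(2n)}\le\theta\le1$. Let $k(P)$ be the power of two with
$k(P)/2<|P|\le k(P)$. Let $p=2^{-h}$ be the largest power of two that is at most
$c^2\eta^2/80$. Set $\ell=\log(2n/(\eta\delta))$, and let $C$ be a sufficiently large
absolute constant. A \emph{batch} at scale $(k,\theta)$ is the following experiment.
\begin{enumerate}
\item Draw $h$ independent uniform Paulis. Say that $Q$ \emph{survives} if it
commutes with all of them, and let
\[
 G=\sum_{Q\text{ survives}}e^{-|Q|/k}A_Q\,Q .
\]
\item Take $N=\lceil Ck\ell\rceil$ Bell samples from $e^{-iGt}$, where
$t=c/(\theta\sqrt k)$. Let $\wh q_j$ be the fraction with $R_j\ne I$.
\end{enumerate}
Fact~\ref{fact:reshape} implements this evolution. The twirling Pauli is a uniform
element of the group generated by the $h$ Paulis, multiplied by a Pauli whose
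factors are independently $I$ with probability $e^{-1/k}$ and uniform otherwise.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $P\ne I$, and consider a batch at a scale with $k=k(P)$ and
$\theta\ge\max\{|A_P|,\tau_P\}$. Then $P$ survives with probability $p$. Conditioned
on this, with probability at least $9/10$, we have $t\omega\le2c$ and more than
three quarters of the qubits $j\in P$ satisfy $w_j\le c^2\theta^2$.
\end{lemma}

When $P$ survives and these conclusions hold, we call the batch \emph{good} for
$P$, and we call the qubits with $w_j\le c^2\theta^2$ its \emph{anchors}.

\begin{proof}
Two distinct non-identity Paulis are linearly independent as vectors in
$\mathbb F_2^{2n}$. They therefore survive independently, each with probability
$p$. Using $e^{-2x}\le1/x$,
\[
 \Ex[W\mid P\text{ survives}]
 \le p\sum_{j\in P}\sum_{Q\ni j}e^{-2|Q|/k}A_Q^2
 \le pk\sum_{j\in P}y_j\le\frac{c^2k\theta^2}{80}.
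\]
By Markov's inequality, $W\le c^2k\theta^2/8$ with conditional probability at least
$9/10$. In that case $\omega^2\le2k\theta^2$, so $t\omega\le2c$. Also at most
$k/8<|P|/4$ qubits of $P$ have $w_j>c^2\theta^2$.
\end{proof}

We can now estimate the magnitudes of all the coefficients.

\begin{lemma}\label{lem:mag}
With evolution time $O(\sqrt n\,\ell^3/\eta^3)$ we can output a traceless $B$ with
$\Ot(n/\eta^2)$ terms such that, if $\norm A_2\le1$, then with probability at least
$1-\delta$,
\[
 \norm{B-A^\ab}_\star\le\frac{\norm A_\star}{150}+\sqrt2\,\eta .
\]
\end{lemma}

\begin{proof}
We describe the algorithm first.
\begin{enumerate}
\item Run $\lceil C\ell/p\rceil$ batches at every scale. For each batch and each
qubit $j$ with $\wh q_j>0$, form a Pauli as follows. Its factor on qubit $l$ is
$\pi\in\{X,Y,Z\}$ if the frequency of $R_l=\pi$ among the samples with $R_j\ne I$
exceeds its frequency among all samples by more than $1/2$. At most one $\pi$ can
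qualify, and the factor is $I$ if none does. Let $\Cc$ be the set of non-identity
Paulis obtained.
\item Run $\lceil C\ell/p\rceil$ fresh batches at every scale. For $P\in\Cc$, each
batch with $k=k(P)$ in which $P$ survives gives the value
\[
 \frac{e^{|P|/k}}t\cdot\operatorname*{median}_{j\in P}\sqrt{\wh q_j}.
\]
Let $v_\theta$ be the minimum of $\theta$ and the median of these values at scale
$(k(P),\theta)$, or zero if there are no such values.
\item For $P\in\Cc$, set $B_P=v_\theta$ for the largest $\theta$ with
$v_\theta>\theta/4$. Set $B_P=0$ if there is no such $\theta$, or if $P\notin\Cc$.
\end{enumerate}
A batch costs $Nt=O(\sqrt k\,\ell/\theta)$. For fixed $k$ the sum over $\theta$ is
geometric and totals $O(\sqrt n\,\ell/\eta)$. Multiplying by $O(\ell/\eta^2)$
repetitions and $O(\ell)$ values of $k$ gives the time bound. Each batch adds at
most $n$ Paulis to $\Cc$, which gives the bound on the number of terms.

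Below, ``with high probability'' means with failure probability
$2e^{-\Omega(C\ell)}$. We use $\operatorname{poly}(n,1/\eta,\ell,C)$ such events, so
for large $C$ they all hold with probability at least $1-\delta$. We will use that,
for an anchor $j$ in a good batch, Lemma~\ref{lem:anchor}(a) gives
\begin{equation}\label{eq:q}
 \big|\sqrt{q_j}-t|g|\big|\le3ct\theta,\qquad\text{where }g=e^{-|P|/k}A_P.
\end{equation}

\emph{Step 1 finds every $P$ with $|A_P|\ge\tau_P$.} There are at most $n/\eta^2$
such $P$. Fix one, and take the scale with $k=k(P)$ and $\theta/2<|A_P|\le\theta$. By
Lemma~\ref{lem:isolate}, with high probability some batch at this scale is good for
$P$. Fix such a batch and an anchor $j$. As $|g|>\theta/6$, \eqref{eq:q} gives
$q_j\ge(t\theta/7)^2=c^2/(49k)$. So with high probability $\Omega(C\ell)$ samples have
$R_j\ne I$, and all the frequencies used for $j$ are within $1/10$ of the
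corresponding probabilities. In Lemma~\ref{lem:anchor}(b) we have $\xi\le10c$.
Hence the Pauli formed from $j$ is exactly $P$.

\emph{Steps 2 and 3 estimate every $P\in\Cc$.} Condition on $\Cc$ and fix $P\in\Cc$.
Let $\theta^*$ be the least power of two with $\theta^*\ge\max\{|A_P|,\tau_P\}$, and
note that $(k(P),\theta^*)$ is a scale. By \eqref{eq:sqrt}, with high probability
$|\sqrt{\wh q_j}-\sqrt{q_j}|\le c^2/\sqrt k=ct\theta$ for every batch and qubit. For
$\theta\ge\theta^*$, a good batch therefore gives a value within
$4ec\theta\le11c\theta$ of $|A_P|$, because most qubits of $P$ are anchors. By
Lemma~\ref{lem:isolate}, with high probability $P$ survives in $\Omega(C\ell)$ batches
at this scale and most of them are good. Thus
\[
 \big|v_\theta-|A_P|\big|\le11c\theta\qquad\text{for all }\theta^*\le\theta\le1.
\]
If step 3 selects some $\theta\ge\theta^*$, then
$|A_P|>(1/4-11c)\theta\ge\theta/5$, and the error in $B_P$ is at most $55c|A_P|$.
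Otherwise $v_{\theta^*}\le\theta^*/4$, so $|A_P|<\theta^*/2$. The definition of
$\theta^*$ then forces $\tau_P>\theta^*/2$. In this case $0\le B_P\le\theta^*/2$, so
the error is less than $\tau_P$.

Every $P\notin\Cc$ has $|A_P|<\tau_P$ and $B_P=0$. So for all $P\ne I$,
\[
 \big|B_P-|A_P|\big|\le|A_P|/150+\tau_P .
\]
By Fact~\ref{fact:norm}(ii), $\norm{\sum_P\tau_PP}_\star\le\sqrt2\,\eta$. The lemma
follows from monotonicity and the triangle inequality.
\end{proof}

To recover signs, we add the estimated magnitudes to the Hamiltonian, which makes
its coefficients approximately nonnegative, and estimate again.

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $\Proj_\varrho(X)$ minimize the matching-norm distance to $X$ among traceless
Hamiltonians of Frobenius norm at most $\varrho$. By monotonicity we may take its
terms to be among those of $X$. If $\norm Y_2\le\varrho$, then
\begin{equation}\label{eq:proj}
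 \norm{\Proj_\varrho(X)-Y}_\star\le2\norm{X-Y}_\star .
\end{equation}
Let $0<r\le1$, and suppose that $\norm D_2\le4$ and $\norm D_\star\le3r$. Applying
Lemma~\ref{lem:mag} to $D/4$ with parameter $r/300$ estimates $D^\ab$ to
matching-norm error $r/25$, in time $\Ot(\sqrt n/r^3)$.

We maintain a known $\wh A$ with $\norm{\wh A}_2\le1$ and
$\norm{A-\wh A}_\star\le r$, starting from $\wh A=0$ and $r=1$. Let $D=A-\wh A$.
Estimate $D^\ab$ as above and apply $\Proj_2$. This gives $B$ with $\norm B_2\le2$
and $\norm{B-D^\ab}_\star\le2r/25$.

Let $E=D+B$. Then $\norm E_2\le4$ and $\norm E_\star\le3r$, so we can also obtain $B'$
with $\norm{B'-E^\ab}_\star\le r/25$. The coefficients of $D+D^\ab$ are nonnegative,
and $E$ differs from $D+D^\ab$ by $B-D^\ab$. Hence $\norm{E^\ab-E}_\star\le4r/25$, and
\[
 \norm{(\wh A+B'-B)-A}_\star=\norm{B'-E}_\star\le r/5 .
\]
Replace $\wh A$ by $\Proj_1(\wh A+B'-B)$. By \eqref{eq:proj} its error is at most
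$2r/5$, so we may halve $r$. We stop once $r\le\eta$, dividing the failure
probability among the $O(\log(1/\eta))$ calls. The times and the numbers of terms
form geometric sums.

The matching norm of an explicitly listed Hamiltonian is computed by a linear
program, so each projection is a convex program of polynomial size. Solving these
to accuracy $r/100$ takes polynomial time and keeps the new error below $r/2$.
\end{proof}

\section{Learning and Property Testing}\label{sec:apps}

\subsection{Agnostic Learner}
Write $\opt=\dist(H,\Dc_\Delta)$. Our learners are derived from a single estimate of
$H$.

\begin{theorem}\label{thm:learn}
Let $\gamma,\eps\in(0,1]$ and $\delta\in(0,1/2)$. There is an algorithm with forward
evolution time $\Ot\big(\Delta^{3/2}\sqrt n/(\gamma^2\eps)\big)$ that, with
probability at least $1-\delta$, outputs a traceless $\wh H$ with
\[
 \norm{H-\wh H}_\star\le\frac{\gamma\,\opt+\eps}{\sqrt\Delta}.
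\]
It uses $n$ ancilla qubits, and its queries, gates and classical time are polynomial
in $n,\Delta,1/\gamma,1/\eps$ and $1/\delta$.
\end{theorem}

We first show how to round an estimate in the matching norm to a low-degree
Hamiltonian that is good in the Frobenius norm.

\begin{lemma}\label{lem:round}
Given the list of terms of $\wh H$, we can compute in polynomial time a
$K\in\Dc_{2\Delta}$ with the following property. If
$\norm{H-\wh H}_\star\le\zeta/\sqrt\Delta$ for some $\zeta>0$, then
$\norm{H-K}_2\le\frac32\opt+8\zeta$.
\end{lemma}

\begin{proof}
Maximize $\sum_Px_P\wh H_P^2$ subject to $0\le x_P\le1$ and
$\sum_{P\ni j}x_P\le\Delta$ for all $j$. We may set $x_P=0$ outside the terms of
$\wh H$, so this linear program has polynomial size. Let $S=\{P:x_P\ge1/2\}$ and
$K=\sum_{P\in S}\wh H_PP$. Then $K\in\Dc_{2\Delta}$.

Let $x^*$ be the indicator of the support of a closest point to $H$ in $\Dc_\Delta$,
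so that $\opt^2=\sum_P(1-x_P^*)H_P^2$. Put $f^2=\sum_P(1-x_P)H_P^2$ with $f\ge0$, and
let $E=\wh H-H$ and $u_P=|x_P^*-x_P|$. Since $u_P\le x_P^*+x_P$ and
$u_P\le(1-x_P^*)+(1-x_P)$, Fact~\ref{fact:norm}(i) and the definitions give
\[
 \sum_Pu_PE_P^2\le2\zeta^2,\qquad\sum_Pu_PH_P^2\le(f+\opt)^2 .
\]
By the optimality of $x$ and Cauchy--Schwarz,
\begin{align*}
 f^2-\opt^2&=\sum_P(x_P^*-x_P)H_P^2\le\sum_P(x_P^*-x_P)(H_P^2-\wh H_P^2)\\
 &\le\sum_Pu_P(2|H_PE_P|+E_P^2)\le2\sqrt2\,\zeta(f+\opt)+2\zeta^2 .
\end{align*}
This implies $f\le\opt+4\zeta$. Finally,
\[
 \norm{H-K}_2^2=\sum_{P\notin S}H_P^2+\sum_{P\in S}E_P^2\le2f^2+2\zeta^2,
\]
and so $\norm{H-K}_2\le\sqrt2(\opt+5\zeta)\le\frac32\opt+8\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We may assume $\eps\le\gamma$. Otherwise we replace both by $\eps/2$, which suffices
because $\opt\le1$ and does not increase the claimed time by more than a constant
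factor. Set $\eta=\gamma/(32\sqrt\Delta)$ and $\sigma_m=2^{-m}$, and let $J\ge0$ be
least with $\sigma_J\le\eps/\gamma$. The algorithm is as follows.
\begin{enumerate}
\item Set $K_0=0$. For $m=0,\dots,J$, apply Theorem~\ref{thm:sketch} to
$(H-K_m)/\sigma_m$ with failure probability $\delta/(J+1)$, obtaining $\wh A_m$. Set
$\wh H_m=K_m+\sigma_m\wh A_m$, and let $K_{m+1}$ be the rounding of $\wh H_m$ from
Lemma~\ref{lem:round}.
\item Output $\wh H_l$ for the largest $l\le J$ such that
$\norm{\wh H_m-\wh H_{m-1}}_\star\le3\eta\sigma_m$ for all $1\le m\le l$.
\end{enumerate}
The evolution time is $\sum_m\Ot(\sqrt n/(\eta^3\sigma_m))$, which is the claimed
bound. Every known Hamiltonian that we subtract has polynomially many bounded
coefficients, so Fact~\ref{fact:reshape} gives the other resource bounds.

Condition on the success of every call whose input has Frobenius norm at most one.
Let $m^*$ be the first index with $\sigma_{m^*}<6\,\opt$, or $J$ if there is none. We
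claim that for all $m\le m^*$,
\[
 \norm{H-K_m}_2\le\sigma_m\qquad\text{and}\qquad
 \norm{H-\wh H_m}_\star\le\eta\sigma_m .
\]
The first inequality holds for $m=0$, and it implies the second. If both hold for
some $m<m^*$, then Lemma~\ref{lem:round} with $\zeta=\sigma_m/32$ gives
$\norm{H-K_{m+1}}_2\le\sigma_m/4+\sigma_m/4=\sigma_{m+1}$. This proves the claim.

It follows that the check in step 2 passes for all $m\le m^*$, so $l\ge m^*$. Whatever
happens in the later rounds,
\[
 \norm{H-\wh H_l}_\star\le\eta\sigma_{m^*}+3\eta\sum_{m>m^*}\sigma_m
 \le4\eta\max\{6\,\opt,\eps/\gamma\}\le\frac{\gamma\,\opt+\eps}{\sqrt\Delta}.
 \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:learn}
Let $\gamma,\eps\in(0,1]$ and $\delta\in(0,1/2)$. Each of the following can be done
with probability at least $1-\delta$.
\begin{enumerate}[(a)]
\item For any nonempty closed $\Pc\subseteq\Dc_\Delta$, find $K\in\Pc$ with
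$\norm{H-K}_2\le(1+\gamma)\dist(H,\Pc)+\eps$, in forward evolution time
$\Ot\big(\Delta^{3/2}\sqrt n/(\gamma^2\eps)\big)$.
\item Find $K\in\Dc_{2\Delta}$ with $\norm{H-K}_2\le2\,\opt+\eps$, in forward
evolution time $\Ot(\Delta^{3/2}\sqrt n/\eps)$ and polynomial computation time.
\end{enumerate}
\end{corollary}

\begin{proof}
For (b), run Theorem~\ref{thm:learn} with parameters $1/16$ and $\eps/8$, and apply
Lemma~\ref{lem:round}. For (a), run it with $\gamma/3$ and $\eps/3$. Let $K$ and $K^*$
be points of $\Pc$ closest in Frobenius norm to $\wh H$ and $H$ respectively. As
$K^*-K$ has degree at most $2\Delta$,
\begin{align*}
 \norm{H-K}_2^2-\norm{H-K^*}_2^2
 &=\norm{\wh H-K}_2^2-\norm{\wh H-K^*}_2^2+2\langle H-\wh H,K^*-K\rangle\\
 &\le2\sqrt{2\Delta}\,\norm{H-\wh H}_\star\big(\norm{H-K}_2+\norm{H-K^*}_2\big).
\end{align*}
Hence $\norm{H-K}_2\le\dist(H,\Pc)+\frac{2\sqrt2}3(\gamma\,\opt+\eps)$. Since
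$\opt\le\dist(H,\Pc)$, this proves (a).
\end{proof}

\subsection{Tolerant Tester}

\begin{theorem}\label{thm:test}
For every nonempty $\Pc\subseteq\Dc_\Delta$, all $0\le\eps_1<\eps_2<1$ and
$\delta\in(0,1/2)$, there is an $(\eps_1,\eps_2,\delta)$-tester for $\Pc$ with forward
evolution time
\[
 \Ot\left(\frac{\Delta^{3/2}\sqrt n\,\eps_2^2}{(\eps_2-\eps_1)^3}
 +\frac1{(\eps_2-\eps_1)^2}\right).
\]
\end{theorem}

We need the following block encoding.

\begin{lemma}[{\cite[Section 5.4]{KK26}}]\label{lem:be}
Let $H_0$ be known and traceless with $\norm{H_0}_\infty\le1$, and let
$\beta\in(0,1)$. With forward evolution time $O(\log(2/\beta))$ we can apply a unitary
whose block on the all-zero ancilla state is $\widetilde A/\alpha$, where
$\norm{\widetilde A-(H-H_0)}_\infty\le\beta$ and $\alpha=O(\log^2(2/\beta))$ is known.
\end{lemma}

The learned Hamiltonian may violate the norm bound on $H_0$. The next lemma removes
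that restriction from distance estimation.

\begin{lemma}\label{lem:dist}
For any known traceless Hamiltonian $K$ and $\beta\in(0,1)$, we can estimate
$\norm{H-K}_2$ to additive error $\beta$, with probability at least $1-\delta$, in
forward evolution time $\Ot(1/\beta^2)$.
\end{lemma}

\begin{proof}
Let $H_0$ be the Frobenius projection of $K$ onto the convex set of traceless
Hamiltonians of operator norm at most one. Write $K-H_0=rD$ with $r\ge0$ and
$\norm D_2=1$. If $r>0$, then $\langle D,H-H_0\rangle\le0$, because $H$ lies in that
convex set. So in all cases
\[
 \norm{H-K}_2=\sqrt{u^2+2rv+r^2},\qquad\text{where }u=\norm{H-H_0}_2,\quad
 v=|\langle D,H-H_0\rangle| .
\]
The right side is $1$-Lipschitz in each of $u,v\ge0$, and $r$ is known.

Apply the unitary of Lemma~\ref{lem:be}, with accuracy $\beta/4$, to half of
$\ket\Phi$. The ancillas are zero with probability $\norm{\widetilde A}_2^2/\alpha^2$.
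The ancillas are zero and the remaining registers pass the projection onto
$(I\otimes D)\ket\Phi$ with probability $|\langle D,\widetilde A\rangle|^2/\alpha^2$. By
\eqref{eq:sqrt}, $O(\alpha^2\beta^{-2}\log(1/\delta))$ repetitions estimate the square
roots of both probabilities to within $\beta/(4\alpha)$. This gives $u$ and $v$ to
within $\beta/2$ each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We may replace $\Pc$ by its closure. Let $\beta=(\eps_2-\eps_1)/4$. Obtain $K\in\Pc$
from Corollary~\ref{cor:learn}(a) with $\gamma=\beta/\eps_2$ and $\eps=\beta$. Estimate
$\norm{H-K}_2$ to within $\beta/2$ by Lemma~\ref{lem:dist}, and accept if the estimate
is at most $\eps_1+3\beta$. Give each stage failure probability $\delta/2$.

For completeness, $\dist(H,\Pc)\le\eps_1$ implies $\norm{H-K}_2\le\eps_1+2\beta$. For
soundness, $\dist(H,\Pc)\ge\eps_2$ implies $\norm{H-K}_2\ge\eps_1+4\beta$. The two
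stages account for the two terms in the time bound.
\end{proof}

\subsection{Non-Tolerant Tester}

\begin{theorem}\label{thm:nontol}
Let $\chi=1+k^2(\Delta-1)^2$ and $\eps\in(0,1)$. There is a $(0,\eps,1/3)$-tester for
$\Lc_{k,\Delta}$ with forward evolution time
$\chi^2\eps^{-4}\operatorname{polylog}(2\chi/\eps)$. This includes $\Dc_1=\Lc_{n,1}$,
for which $\chi=1$.
\end{theorem}

\begin{proof}
We use the generalized cardinality tester of~\cite[Section 5.1]{KK26}. For any family
$\Sc$ of sets of at most $s$ Paulis that contains the empty set, it is an
$(\eps/2,\eps,1/3)$-tester for being supported on a member of $\Sc$, with evolution
time $s\,\eps^{-2}\operatorname{polylog}(2s/\eps)$.

Suppose $H\in\Lc_{k,\Delta}$. We claim that $\sum_P|H_P|\le\chi$. Sharper bounds of
this type are known for constant locality~\cite{HM17}, but a short argument suffices
here. Join two terms of $H$ if they share a qubit. This graph has maximum degree at
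most $k(\Delta-1)$, so its square can be properly colored with $\chi$ colors. The
terms in a color class $S$ are disjoint, and no term of $H$ meets two of them. Thus
$\rho=2^{-n}\prod_{P\in S}(I+\operatorname{sgn}(H_P)P)$ is a state, and
$\sum_{P\in S}|H_P|=\Tr(H\rho)\le1$. Summing over the classes proves the claim.

The squared weight outside the $s$ largest terms of $H$ is therefore at most
$\chi^2/s$. Take $s=\lceil4\chi^2/\eps^2\rceil$, and let $\Sc$ consist of the sets of at
most $s$ non-identity Paulis with weight at most $k$ and degree at most $\Delta$. If
$H\in\Lc_{k,\Delta}$, it is within $\eps/2$ of being supported on a member of $\Sc$. If
$H$ is $\eps$-far from $\Lc_{k,\Delta}$, it is also $\eps$-far from this subproperty.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section we allow controlled and reversed evolution. After deferring
measurements and discretizing time as in~\cite[Section 2.3.1]{ELZ26}, an adaptive
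algorithm of cost $T$ has the following form, up to arbitrarily small error. It
alternates known unitaries with unitaries $\exp(-it_jC_j\otimes H)$, where $C_j$ is
Hermitian, $\norm{C_j}_\infty\le1$, $t_j\ge0$ and $\sum_jt_j\le T$. It then measures.

We first construct the distributions of a single coefficient.

\begin{lemma}\label{lem:mu}
Let $M\ge1$ be an integer and let $0<s\le1/(2M)$. There are distributions
$\mu_0,\mu_1$ on $[-\pi,\pi]$ such that:
\begin{enumerate}[(i)]
\item $\Ex_{\mu_0}e^{irx}=\Ex_{\mu_1}e^{irx}$ for every integer $r$ with $|r|\le M$.
\item $\Ex x^2\le\frac52s^2$ under both.
\item Under $\mu_0$, we have $s^2M^2/4\le\Pr[x\ne0]\le s^2M^2$, and every nonzero value
has $|x|\ge\pi/(2M)$.
\item Under $\mu_1$, we have $\Pr[|x|=s]\ge0.48$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Fej\'er kernel $F(x)=\sin^2(Mx/2)/(M\sin^2(x/2))$ is a nonnegative trigonometric
polynomial of degree $M-1$ and mean one. Let $u_0=\pi/(2M)$ and $u_1=s$, and let
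$X_b=(u_b+\frac\pi M\mathbb Z)\cap(-\pi,\pi]$. This grid has $2M$ points. The average
over $X_b$ of a trigonometric polynomial of degree less than $2M$ equals its mean over
the circle. To define $\mu_b$, give each $x\in X_b$ the mass
\[
 w(x)=\frac{s^2F(x)}{4M(1-\cos x)},
\]
place the remaining mass at zero, and multiply by a uniform random sign.

All grid points other than $s\in X_1$ have $|x|\ge\pi/(2M)$, and hence
$1-\cos x\ge2x^2/\pi^2\ge1/(2M^2)$. As $\sum_{x\in X_b}F(x)=2M$, these points have total
mass at most $s^2M^2\le1/4$. Next,
\[
 w(x)=\frac{s^2\sin^2(Mx/2)}{8M^2\sin^4(x/2)} .
\]
Since $0.989\le\sin(z)/z\le1$ for $0<z\le1/4$, we get $0.48\le w(s)\le0.53$. So the
distributions are well defined and (iv) holds. Also
$w(\pm\pi/(2M))\ge16s^2M^2/\pi^4>s^2M^2/8$, which completes (iii).

For $1\le r\le M$,
\[
 \Ex_{\mu_b}[1-\cos rx]=\frac{s^2}2\cdot\frac1{2M}\sum_{x\in X_b}
 F(x)\frac{1-\cos rx}{1-\cos x}.
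\]
The summand is a trigonometric polynomial of degree at most $2M-2$, so the value does
not depend on $b$. With symmetry, this gives (i). For $r=1$ the value is $s^2/2$, and
(ii) follows from $x^2\le\frac{\pi^2}2(1-\cos x)$.
\end{proof}

Let $\Gamma$ be a bipartite graph on the qubits with $m$ edges, and write $Z_e=Z_uZ_v$
for an edge $e=\{u,v\}$. In \emph{ensemble $b$} we draw the coefficients $a_e$
independently from $\mu_b$ and set
\[
 L=\sum_{e\in\Gamma}a_eZ_e,\qquad H=\sin L .
\]
Clearly $\norm H_\infty\le1$. Let $X_*$ be the product of $X$ over one side of $\Gamma$.
Then $X_*LX_*=-L$, so $H$ is traceless. The diagonal of $L$ is a quadratic polynomial
on $\{\pm1\}^n$. By hypercontractivity~\cite[Theorem 9.21]{OD14}, its $6$-norm is at
most five times its $2$-norm. Therefore
\begin{equation}\label{eq:sine}
 \norm{H-L}_2\le\tfrac16\norm{L^3}_2\le\tfrac16(5\norm L_2)^3 .
\end{equation}
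We also record two tail bounds. By Markov's inequality, in either ensemble,
\begin{equation}\label{eq:markov}
 \Pr\big[\norm L_2^2\le50ms^2\big]\ge0.95 .
\end{equation}
If $m\ge64$, then by Hoeffding's inequality, in ensemble $1$,
\begin{equation}\label{eq:many}
 \Pr\big[\,|a_e|=s\text{ for at least }m/4\text{ edges}\,\big]\ge0.99 .
\end{equation}

\begin{lemma}\label{lem:indist}
If $T\le M/100$, the acceptance probabilities of a time-$T$ algorithm on the two
ensembles differ by less than $0.01$.
\end{lemma}

\begin{proof}
Expand every exponential in powers of $H$. The part of the final state of order $r$
has norm at most $T^r/r!$. So the acceptance probability is $\sum_rp_r(H)$, where $p_r$
is homogeneous of degree $r$ in the entries of $H$ and $|p_r(H)|\le(2T)^r/r!$. The
nonzero entries of $H$ have the form $\sin(\sum_e\pm a_e)$. Hence $p_r(H)$ is a
trigonometric polynomial of degree at most $r$ in each $a_e$. By independence and
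Lemma~\ref{lem:mu}(i), it has the same expectation in both ensembles when $r\le M$. In
each ensemble the remaining terms contribute at most
\[
 \sum_{r>M}\frac{(2T)^r}{r!}\le\sum_{r\ge2}\Big(\frac{2e}{100}\Big)^r<0.004 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lbtest}
There are absolute constants $c_0,C_0>0$ for which the following holds. Let
$n\ge16\Delta$, $\eps_2>0$ and $C_0\eps_2^3\le\eps_1<\eps_2$, and let
$\Lc_{2,\Delta}\subseteq\Pc\subseteq\Dc_\Delta$. Every $(\eps_1,\eps_2,1/3)$-tester for
$\Pc$ has evolution time at least $c_0\sqrt{n\Delta}\,\eps_1/\eps_2^2-1$, even with
controlled and reversed evolution.
\end{theorem}

\begin{proof}
Let $\Gamma$ consist of $\lfloor n/(16\Delta)\rfloor$ disjoint copies of
$K_{8\Delta,8\Delta}$, so that $m\ge\max\{64,2n\Delta\}$. Set
\[
 s=\eps_2\sqrt{32/m},\qquad M=\Big\lfloor\frac{\eps_1}{400\,\eps_2s}\Big\rfloor .
\]
If $M=0$ the bound is vacuous for small $c_0$, so assume $M\ge1$. By \eqref{eq:markov},
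$\norm L_2\le40\eps_2$ with probability at least $0.95$. In that case \eqref{eq:sine}
gives $\norm{H-L}_2\le\eps_1/2$, provided that $C_0\ge200^3/3$.

In ensemble $0$, delete each edge that has an endpoint with at least $\Delta$
\emph{other} edges of nonzero coefficient. What remains of $L$ belongs to
$\Lc_{2,\Delta}$. The deletion of $e$ is independent of $a_e$, and by Markov's
inequality it has probability at most $2\cdot8\Delta s^2M^2/\Delta=16s^2M^2$. So the
expected squared weight deleted is at most
\[
 16s^2M^2\cdot\tfrac52ms^2=1280\,s^2M^2\eps_2^2\le0.008\,\eps_1^2 .
\]
Thus $\dist(L,\Pc)\le\eps_1/2$ with probability at least $0.95$, and
$\dist(H,\Pc)\le\eps_1$ with probability at least $0.9$.

In ensemble $1$, a set of Paulis of degree at most $\Delta$ contains at most $m/8$ of
the $Z_e$. On the event in \eqref{eq:many} we therefore have
$\dist(L,\Pc)^2\ge ms^2/8=4\eps_2^2$. Thus $\dist(H,\Pc)\ge\eps_2$ with probability at
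least $0.94$.

A tester accepts ensemble $0$ with probability at least $0.6$, and ensemble $1$ with
probability at most $0.4$. Lemma~\ref{lem:indist} gives $T>M/100$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound is Theorem~\ref{thm:test}. For small $\eps_0$,
Theorem~\ref{thm:lbtest} gives the lower bound $\Omega(\sqrt n/\eps)-1$. For $n\ge12$,
$0<\eps_1<\eps_2<1/32$ and $\Delta\le2^n/1024$, \cite[Section 6]{KK26} shows that
testing $\Dc_\Delta$ takes forward evolution time
\[
 \Omega\left(\min\left\{\frac1{\eps_2(\eps_2-\eps_1)},\
 \frac{2^{n/2}}{\sqrt{\eps_2(\eps_2-\eps_1)}}\right\}\right).
\]
In our range of parameters this is $\Omega(1/\eps^2)$.
\end{proof}

The same construction shows that the learner is optimal in $n$ and $\eps$.

\begin{theorem}\label{thm:lblearn}
Let $n\ge\max\{2\Delta,256\}$, and let $\eps>0$ be at most a sufficiently small
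absolute constant. An algorithm that outputs, with probability at least $2/3$, a
Hamiltonian $K$ with $\norm{H-K}_2\le2\dist(H,\Dc_\Delta)+\eps$ has evolution time
$\Omega(\sqrt{n\Delta}/\eps)$, even with controlled and reversed evolution.
\end{theorem}

\begin{proof}
Let $\Gamma$ consist of $\lfloor n/(2\Delta)\rfloor$ disjoint copies of
$K_{\Delta,\Delta}$, so that $m\ge n\Delta/4\ge64$ and $L\in\Dc_\Delta$. Set
$s=10\eps/\sqrt m$ and $M=\lfloor1/(2s)\rfloor$. By \eqref{eq:sine} and
\eqref{eq:markov}, $\norm{H-L}_2\le\eps/3$ with probability at least $0.95$. A
successful learner then has $\norm{K-L}_2\le2\eps$.

Let $\mathcal G$ be the set of Hamiltonians with no coefficient of magnitude in
$(0,2s)$. In ensemble $0$ we have $L\in\mathcal G$. In ensemble $1$, on the event in
\eqref{eq:many}, $\dist(L,\mathcal G)\ge s\sqrt{m/4}=5\eps$. So checking whether
$\dist(K,\mathcal G)\le2\eps$ identifies the ensemble with probability at least $0.6$.
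Lemma~\ref{lem:indist} gives $T>M/100$.
\end{proof}

Finally, we show that the number of samples used in~\cite{KK26} is nearly optimal. The
bound holds even for joint measurements of pseudo-Choi states.

\begin{theorem}\label{thm:lbsample}
Fix constants $\eps_2>0$ and $\eps_1$ with $C_0\eps_2^3\le\eps_1<\eps_2$. Let
$n\ge16\Delta$ be sufficiently large, and let
$\Lc_{2,\Delta}\subseteq\Pc\subseteq\Dc_\Delta$. Suppose that an
$(\eps_1,\eps_2,1/3)$-tester for $\Pc$ receives only $N_0$ copies of the pseudo-Choi
state of $H$ and an estimate of $\norm H_2$ to a fixed constant accuracy. Then
$N_0=\Omega(n\Delta/\log n)$.
\end{theorem}

\begin{proof}
Use the ensembles from Theorem~\ref{thm:lbtest}, for which now $M^2=\Theta(m)$ and
$sM=\Theta(1)$. Let $\ket\phi=(I\otimes e^{iL})\ket\Phi$. Measuring $X_*\otimes X_*$ on
$\ket\phi$ gives $-1$ with probability $\norm H_2^2$, and this outcome leaves the
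pseudo-Choi state of $H=\sin L$.

On the good events in the proof of Theorem~\ref{thm:lbtest}, this probability is
bounded below. In ensemble $1$, $\norm H_2\ge\dist(H,\Pc)\ge\eps_2$. In ensemble $0$,
Lemma~\ref{lem:mu}(iii) shows that with probability $1-o(1)$ at least $ms^2M^2/8$
coefficients have magnitude at least $\pi/(2M)$. Then $\norm L_2\ge\pi\eps_2$, and so
again $\norm H_2\ge\eps_2$. Hence $N=O(N_0+1)$ copies of $\ket\phi$ suffice to supply
both the states and the norm estimate, with failure probability at most $0.01$ on these
events. So $N$ copies of $\ket\phi$ distinguish the ensembles with advantage at least
$0.1$.

On the other hand, labeling computational basis states by strings in $\{\pm1\}^n$,
\[
 \ket\phi^{\otimes N}=2^{-nN/2}\sum_{z^1,\dots,z^N}
 \exp\Big(i\sum_ea_ek_e\Big)\bigotimes_{l=1}^N\ket{z^l}\ket{z^l},
 \qquad k_{\{u,v\}}=\sum_{l=1}^Nz^l_uz^l_v .
\]
For uniform $z^1,\dots,z^N$, each $k_e$ is a sum of $N$ independent random signs. By
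Hoeffding's inequality, the basis states with some $|k_e|>M/2$ have total weight at most
$2me^{-M^2/(8N)}$. After they are discarded, the acceptance probability is a
trigonometric polynomial of degree at most $M$ in each $a_e$, and so it has the same
expectation in both ensembles. The discarded weight must therefore be $\Omega(1)$. This
gives $N=\Omega(M^2/\log m)=\Omega(n\Delta/\log n)$.
\end{proof}

\end{document}
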